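# Projection Is Polynomially Harder than Linear Minimization on Some Convex Sets in the Real-Number Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe algorithm is motivated by the belief that linear minimization is cheaper than projection. We prove unconditionally that it can be cheaper by a polynomial factor, for algebraic computation trees. We construct a convex body in $\mathbb R^n$, described by a random table of polynomial size, on which exact linear minimization takes $\mathcal O(n)$ operations. For every $\varepsilon\le n^{-c_0}$, where $c_0$ is a constant, deterministic $\varepsilon$-approximate projection onto it takes $\Omega(n\min\{\ln(1/\varepsilon),\sqrt n\})$ operations, even after unlimited preprocessing. For inputs in the unit cube and $\ln(1/\varepsilon)\le\sqrt n$, this is the largest complexity that any convex set can have in this model. We also give an explicit body with linear minimization in $\mathcal O(n)$ operations on which membership, and hence exact projection in any norm, takes $\Omega(n^{3/2}/\ln^{5/2}n)$ operations, even with randomization. Both bodies are built for this purpose, and neither is a polytope.

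## 1 Introduction

Let $\mathcal C\subset\mathbb R^n$ be compact and convex, and let $f$ be smooth. First-order methods for
$$\min_{x\in\mathcal C}f(x)$$
usually access $\mathcal C$ in one of two ways. Projected gradient methods project onto it, while the Frank-Wolfe algorithm [7] minimizes linear functions over it. Combettes and Pokutta [5] compared the two tasks by tabulating their operation counts on the $\ell_p$-balls, the nuclear norm-ball, and several polytopes. Their table compares upper bounds, so any of its gaps could be closed by a better projection algorithm. It leaves open whether projection is ever inherently much more expensive.

Woodstock [22] showed that one projection yields a linear minimization of any prescribed accuracy, and Hu [15] extended this to inexact projections. These results say that projection is not much easier. The lower bounds for linear minimization methods [16, 17, 12] and for reductions between convex oracles [21] count oracle calls, and do not apply to an algorithm that is free to use its knowledge of the set. Indeed, the classical hard instance is the standard simplex, where a projection costs $\mathcal O(n)$. De Loera, Haddock, and Rademacher [6] gave conditional evidence, by reducing linear programming to projection onto a simplex given by its vertices. We know of no earlier unconditional polynomial gap between the operation counts of linear minimization and approximate projection on a fixed set.

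**Contributions.** We prove such a gap in the real-number model used in [5], formalized as algebraic computation trees.

- On a randomly constructed set, exact linear minimization costs $\mathcal O(n)$, while deterministic $\varepsilon$-approximate projection of points of the unit cube costs $\Theta(n\ln(1/\varepsilon))$ for all $e^{-\sqrt n}\le\varepsilon\le n^{-c_0}$. The gap thus reaches a factor of order $\sqrt n$.
- On an explicit set, the same gap holds up to logarithms for membership and exact projection, including for randomized algorithms.

Each set is a convex hull of $m$ or more pieces. A linear minimization needs to inspect only two pieces in each group of $m$, whereas a projection must inspect essentially a whole group.

We borrow several tools from complexity theory. The pieces encode a variant of the pointer function of Göös, Pitassi, and Watson [9], with the tree structure of Ambainis et al. [1]. The first lower bound combines a counting argument as in Goldberg and Jerrum [8] with the simulation method of communication complexity [20, 10, 18]. The second builds on Grigoriev's use of nested infinitesimals at the vertices of an arrangement [11] and on the differentiation method of Baur and Strassen [3].

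**Remark 1.1.** Our results concern operation counts, not bit complexity, and the model has no unit-cost rounding. We claim no lower bound for the particular sets studied in [5]. We do not know whether the exponent $3/2$ can be improved when $\varepsilon<e^{-\sqrt n}$.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{proj}(\cdot,\mathcal C)$ and $\operatorname{dist}(\cdot,\mathcal C)$ for the associated projection and distance, and $[\![i,j]\!]=\{i,\ldots,j\}$. A *convex body* is a compact convex set with nonempty interior. An *$\varepsilon$-projection* of $y$ is a point $x$ such that
$$\operatorname{dist}(x,\mathcal C)\le\varepsilon\quad\text{and}\quad\|x-y\|\le\operatorname{dist}(y,\mathcal C)+\varepsilon.$$
This includes the $\varepsilon$-approximate solutions of [5] and all points within $\varepsilon$ of $\operatorname{proj}(y,\mathcal C)$.

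Fix an integer $D\ge2$, on which all constants may depend. An *algorithm* is an algebraic computation tree [4]. Each internal node does one of the following, the inputs being counted among the earlier values:

- it loads a real constant, or applies $+,-,\times,\div$ to two earlier values;
- it computes the $k$-th smallest distinct real root of a nonzero polynomial of degree at most $D$ whose coefficients are earlier values;
- it makes a *comparison*, branching on whether an earlier value is nonnegative.

Operations must be defined whenever they are reached. A leaf returns some of the values, or a yes/no answer. The *complexity* is the depth of the tree. The tree may depend arbitrarily on $\mathcal C$ and $\varepsilon$, so preprocessing and storage are free. A *randomized* algorithm is a distribution on finitely many trees that is correct with probability at least $2/3$ on each input. Its complexity is the largest depth.

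We use the following standard results.

**Fact 2.1.**

1. [2, Ch. 14] Take a Boolean combination of sign conditions on at most $k$ real polynomials of degree at most $k$ in at most $k$ variables, and quantify some variables existentially. The result is equivalent to a Boolean combination of sign conditions on $2^{k^{\mathcal O(1)}}$ polynomials of degree $2^{k^{\mathcal O(1)}}$.
2. [19] Any $s$ real polynomials of degree at most $d$ in $k$ variables realize at most $(2sd)^{\mathcal O(k)}$ sign vectors.
3. [14] Take $k$ polynomial equations of degree at most $d$ on $\mathbb C^{M+k}$, and let $V$ be the union of the $M$-dimensional irreducible components of their solution set. For every linear map $\Lambda\colon\mathbb C^{M+k}\to\mathbb C^{M+1}$, some nonzero polynomial of degree at most $d^k$ vanishes on $\Lambda(V)$.

### 2.2 The pointer problem

Consider an $m\times m$ array. Each cell is either blank, or holds a flag in $\{0,1\}$ and two pointers to cells. There are $q=2m^4+1$ symbols. We identify them with $\mathbb Z_q$ by a mixed-radix code, so that a symbol can be unpacked in $\mathcal O(\ln m)$ operations.

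A column *wins* if it has exactly one nonblank cell $g_1$, this cell has flag $1$, and the following holds. Define $g_2,\ldots,g_m$ by letting $g_{2p}$ and $g_{2p+1}$ be the cells to which $g_p$ points. Then $g_2,\ldots,g_m$ are nonblank with flag $0$, and $g_1,\ldots,g_m$ lie in distinct columns.

A given column can be tested by reading at most $2m$ cells. Moreover, *at most one column wins*, since a winning column contains no flag $0$ while every other column contains one. Let $W=1$ if some column wins, and $W=0$ otherwise.

We define a distribution $\mu$ on arrays. Assign the labels $1,\ldots,m$ to the columns by a uniform bijection. Independently, pick a uniform cell $g_p$ in the column labeled $p$. Let $g_p$ point to $g_{2p}$ and $g_{2p+1}$, using the cell $(1,1)$ for labels above $m$. Give $g_1$ a uniform flag and the other $g_p$ flag $0$, and leave all remaining cells blank. Then $W$ is the flag of $g_1$.

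The arguments for the next lemma are those of [9] and [1].

**Lemma 2.2.**

1. Every deterministic query algorithm for $W$ reads all $m^2$ cells on some array.
2. A deterministic query algorithm reading at most $Q$ cells is correct under $\mu$ with probability at most $1/2+8Q\log_2(2m)/m^2$.

*Proof.* (1) Answer "blank" unless the cell is the last unread one in its column. Declare these last cells to be $g_m,g_{m-1},\ldots,g_2$ in turn, with flag $0$ and pointers as in $\mu$. The cells pointed to have already been declared. The final cell of the array can then serve as $g_1$ with either flag.

(2) Initially all columns are *hidden*. A *hit* is a read in a hidden column that either finds its nonblank cell or is the $\lceil m/2\rceil$-th distinct read there. At a hit, we expose the label $p$ of that column and the cell $g_p$. We do the same for all descendants of $p$ in the tree $p\to2p,2p+1$.

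Given the history, the nonblank cell of each hidden column is uniform among its unread cells. Independently of these cells, the remaining labels are uniformly arranged. A read therefore makes a hit of the first kind with probability at most $2/m$. There are at most $2Q/m$ hits of the second kind, so the expected number of hits is at most $4Q/m$.

The sizes of all subtrees sum to at most $m\log_2(2m)$. Hence a hit made while at least $m/2$ columns are hidden exposes at most $2\log_2(2m)$ columns in expectation. If $g_1$ is read, then all columns get exposed, so such hits exposed at least $m/2$ columns. By Markov's inequality, this has probability at most $16Q\log_2(2m)/m^2$. If $g_1$ is not read, the answer is independent of its flag. ∎

## 3 Projections versus linear minimizations

Table 1 summarizes the results, which we then state precisely.

**Table 1.** Complexities in the model of Section 2.1. Points to be projected lie in $[0,1]^n$.

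| Set $\mathcal C$ | Linear minimization | Projection | Reference |
|---|---|---|---|
| Random body | $\mathcal O(n)$ | $\Omega(n\min\{\ln(1/\varepsilon),\sqrt n\})$, deterministic, $\varepsilon\le n^{-c_0}$ | Theorem 3.1 |
| Explicit body | $\mathcal O(n)$ | $\Omega(n^{3/2}/\ln^{5/2}n)$, randomized, exact | Theorem 3.2 |
| Any closed convex set | | $\mathcal O(n\ln(n/\varepsilon))$ | Proposition 3.3 |

**Theorem 3.1.** *There is a constant $c_0$ such that, for every large $n$, some convex body $\mathcal C\subset[0,1]^n$ described by a table of $n^{\mathcal O(1)}$ bits has the following properties.*

1. *Exact linear minimization over $\mathcal C$ has complexity $\mathcal O(n)$. One program achieves this for all $n$, using only $+,-,\times,\div$, comparisons, and look-ups in the table.*
2. *For every $\varepsilon\in[0,n^{-c_0}]$, every deterministic algorithm returning an $\varepsilon$-projection of each $y\in[0,1]^n$ has complexity $\Omega(n\min\{\ln(1/\varepsilon),\sqrt n\})$.*

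*A table with independent uniform entries has these properties with probability at least $1-2^{-n}$.*

**Theorem 3.2.** *For every large $n$, there is an explicit semialgebraic convex body $\mathcal C\subset[0,1]^n$ that satisfies part 1 of Theorem 3.1 without a table, and such that every randomized algorithm deciding whether $y\in\mathcal C$ has complexity $\Omega(n^{3/2}/\ln^{5/2}n)$.*

Any algorithm that returns a point of $\mathcal C$, and returns $y$ when $y\in\mathcal C$, decides membership with $\mathcal O(n)$ more operations. Theorem 3.2 therefore covers exact projections in any norm, as well as feasible approximations with a multiplicative error in the distance.

The next observation shows that Theorem 3.1 is optimal when $\ln(1/\varepsilon)\le\sqrt n$.

**Proposition 3.3.** *For every nonempty closed convex set and every $\varepsilon\in\left]0,1/2\right]$, some tree of depth $\mathcal O(n\ln(n/\varepsilon))$ returns an $\varepsilon$-projection of each $y\in[0,1]^n$.*

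*Proof.* Locate $y$ by bisection in a grid of mesh at most $\varepsilon/\sqrt n$, and return the stored projection of a corner of its box. The claim follows because projections are nonexpansive. ∎

### 3.1 The construction

Both theorems use the same construction. Assign $w$ real coordinates to each cell of the array, and let $M=m^2w$. Fix a nonempty set $\mathcal L$ of positive integers, called *precisions*, such that
$$\sum_{L\in\mathcal L}L\le2m\quad\text{and}\quad wL\ge\log_2m\ \text{ for all }L\in\mathcal L.\tag{1}$$
For each $L\in\mathcal L$ and each cell, fix a *decoder* $[\![0,2^L-1]\!]^w\to\mathbb Z_q$ that can be evaluated in $\mathcal O(wL)$ operations from the binary digits of its arguments.

Let $\theta\in[0,1]^M$. To *read* a cell at precision $L$, compute $\lfloor2^L\theta_j\rfloor$ by bisection for each of its coordinates $j$, and apply the decoder. The read *fails* if one of these $\theta_j$ lies on the grid $2^{-L}\mathbb Z$. A read costs $\mathcal O(wL)$.

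For $k=(L,i)\in\mathcal K=\mathcal L\times[\![1,m]\!]$, *test $k$* checks whether column $i$ wins, reading the necessary cells at precision $L$. It rejects if a read fails. It costs $\mathcal O(mwL)$. Let
$$\mathcal F_k=\{\theta\in[0,1]^M\mid\text{test }k\text{ rejects }\theta\}.$$

**Lemma 3.4.**

1. *Each $\mathcal F_k$ is compact and contains $\{0,1\}^M$.*
2. *For each $L\in\mathcal L$ and $\theta\in[0,1]^M$, we have $\theta\in\mathcal F_{L,i}$ for all but at most one $i$.*
3. *Suppose that test $k=(L,i)$ accepts $\theta$. Among the coordinates it reads, take one closest to $2^{-L}\mathbb Z$ and move it to its nearest grid point. This gives a point of $\mathcal F_k$ nearest to $\theta$.*

*Proof.* If a test accepts $\theta$, it still accepts when each coordinate it read moves within its open grid interval and the other coordinates move arbitrarily. The accepted set is thus relatively open. All reads fail on $\{0,1\}^M$, which proves (1).

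If two tests of the same precision accepted $\theta$, they would both accept a nearby point with no coordinate on the grid. Its array would have two winning columns. This proves (2).

Finally, to reach $\mathcal F_k$, some coordinate that was read must leave its open interval. Moving one such coordinate to an endpoint makes its read fail. This proves (3). ∎

Let $(e_k)_{k\in\mathcal K}$ be the standard basis of $\mathbb R^{\mathcal K}$, and set $e_0=0$ and $\mathcal F_0=[0,1]^M$. Our set is
$$\mathcal C=\operatorname{conv}\left\{(\theta,h,e_k)\;\middle|\;k\in\mathcal K\cup\{0\},\ \theta\in\mathcal F_k,\ \frac{\|\theta\|^2}{M}\le h\le1\right\}.\tag{2}$$
It is a convex body in the unit cube of dimension $n_0=M+1+m|\mathcal L|$. For $n>n_0$ we take its product with $[0,1]^{n-n_0}$ and pad the test points below with zeros. This padding is left implicit.

The *test points* are
$$y_L(\theta)=\left(\theta,\ \frac{\|\theta\|^2}{M},\ \frac1m\sum_{i=1}^me_{L,i}\right).$$

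**Lemma 3.5.** *Let $\theta\in[0,1]^M$. If $\theta\in\mathcal F_{L,i}$ for all $i$, then $y_L(\theta)\in\mathcal C$. If $\delta=\operatorname{dist}(\theta,\mathcal F_{L,i})>0$ for some $i$, then $\operatorname{dist}(y_L(\theta),\mathcal C)\ge\delta^2/(3mM)$.*

*Proof.* In the first case, $y_L(\theta)$ is an average of $m$ generators in (2). In the second, consider the affine function
$$\psi(\theta',h,u)=Mh-2\langle\theta,\theta'\rangle+\|\theta\|^2-\delta^2u_{L,i}.$$
At every generator, $\psi\ge\|\theta'-\theta\|^2-\delta^2u_{L,i}\ge0$. On the other hand, $\psi(y_L(\theta))=-\delta^2/m$. Since $\delta\le1$ by Lemma 3.4, we have $\|\nabla\psi\|\le\sqrt{M^2+4M+1}\le3M$. ∎

### 3.2 The linear minimization algorithm

**Algorithm 1.** Linear minimization over the set (2)

*Input:* a direction $(a,\alpha,\beta)\in\mathbb R^M\times\mathbb R\times\mathbb R^{\mathcal K}$. Set $\beta_0=0$.

1. If $\alpha\le0$, return $(\theta,1,e_k)$, where $\theta\in\{0,1\}^M$ minimizes $\langle a,\theta\rangle$ and $k\in\mathcal K\cup\{0\}$ minimizes $\beta_k$.
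2. Set $\eta=-Ma/(2\alpha)$ and $\bar\theta=\operatorname{proj}(\eta,[0,1]^M)$.
3. Form a list containing $0$ and, for each $L\in\mathcal L$, two indices $(L,i)$ with the smallest values of $\beta_{L,i}$.
4. For each listed $k$, find a point $\theta^k\in\mathcal F_k$ nearest to $\bar\theta$. For $k\ne0$, use test $k$ and Lemma 3.4(3).
5. Return $(\theta^k,\|\theta^k\|^2/M,e_k)$ for a listed $k$ minimizing $\beta_k+(\alpha/M)\|\theta^k-\bar\theta\|^2$.

**Proposition 3.6.** *Algorithm 1 returns an exact minimizer in $\mathcal O(M)$ operations.*

*Proof.* It suffices to minimize over the generators in (2). The case $\alpha\le0$ follows from Lemma 3.4(1). If $\alpha>0$, the best height is $h=\|\theta\|^2/M$, and the objective becomes
$$\beta_k+\frac\alpha M\left(\|\theta-\eta\|^2-\|\eta\|^2\right).$$
For $\theta\in[0,1]^M$,
$$\|\theta-\eta\|^2\ge\|\bar\theta-\eta\|^2+\|\theta-\bar\theta\|^2.$$
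Equality holds at $\theta^k$. Indeed, $\theta^k$ differs from $\bar\theta$ in at most one coordinate $j$, and there $0<\bar\theta_j<1$, so $\bar\theta_j=\eta_j$. Up to a constant independent of $k$, the best value for index $k$ is therefore
$$\beta_k+\frac\alpha M\operatorname{dist}(\bar\theta,\mathcal F_k)^2.$$
By Lemma 3.4(2), the distance vanishes for one of the two listed indices of each precision. No unlisted index can thus do better.

Each $\theta^k$ is stored as a single modification of $\bar\theta$. By (1), the total cost is $\mathcal O(M+\sum_LmwL)=\mathcal O(M)$. ∎

### 3.3 The random body

Let $m=\lfloor\sqrt{n/2}\rfloor$ and $w=1$. Let
$$b=2\lceil(c_1+8)\log_2m\rceil,\qquad B=2^b,\qquad\mathcal L=\{b,2b,4b,\ldots\}\cap[1,m],$$
where $c_1$ is the constant in (3) below, which does not depend on $b$. For large $n$, condition (1) holds and $n_0\le n$.

Fix $L\in\mathcal L$. The integer read in a cell has $L/b$ digits in base $B$. The whole array thus gives a digit vector $d\in[\![0,B-1]\!]^N$, where $N=m^2L/b\le m^3$. The *table* $\tau$ of precision $L$ consists of independent uniform maps $\tau_j\colon[\![0,B-1]\!]\to\mathbb Z_q$, $j\in[\![1,N]\!]$. Write $\tau(d)=(\tau_j(d_j))_j$. The decoder of a cell returns the sum of $\tau_j(d_j)$ over the digits of that cell. The tables of all precisions take $n^{\mathcal O(1)}$ bits, so Proposition 3.6 gives part 1 of Theorem 3.1.

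For $z\in\mathbb Z_q^N$, let $W^+(z)$ be the value of $W$ on the array of cellwise sums of $z$. *Computing $W^+$ requires all $N$ queries.* To see this, answer $0$ until the last entry of a cell is queried, and then answer as the adversary of Lemma 2.2(1).

Let $y(d)=y_L(\theta)$, where $\theta$ is the center of the grid box with digits $d$. This point does not depend on $\tau$. We will turn short trees computing $W^+(\tau(d))$ from $y(d)$ into a query algorithm for $W^+$.

A nonempty set $X\subset[\![0,B-1]\!]^J$ is *$\kappa$-spread* if, for every $I\subset J$, each value of $d_I$ is taken by at most a fraction $\kappa^{-|I|}$ of the $d\in X$. The following is a version of the full range lemma of [18].

**Lemma 3.7.** *Let $J\ne\varnothing$, let $X\subset[\![0,B-1]\!]^J$ be $\kappa$-spread, and let $z\colon X\to\mathbb Z_q^J$ be any map. Then*
$$\mathbb P_\tau\big(\tau_J(d)\ne z(d)\text{ for all }d\in X\big)\le e^{-R/e},\qquad\text{where }R=\left\lfloor\frac{\kappa}{q|J|}\right\rfloor.$$

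*Proof.* Assume $R\ge1$. Give each table position $(j,a)$ an independent uniform color in $[\![1,R]\!]$. Let $Z_r$ count the $d\in X$ such that $\tau_J(d)=z(d)$ and all positions $(j,d_j)$ have color $r$.

Each $d$ is counted with probability $(qR)^{-|J|}$. Two vectors agreeing in exactly $\ell$ coordinates are both counted with probability at most $(qR)^{-2|J|+\ell}$. For independent uniform $d,d'\in X$, it follows that
$$\frac{\mathbb EZ_r^2}{(\mathbb EZ_r)^2}\le\sum_{I\subset J}(qR)^{|I|}\,\mathbb P(d_I=d'_I)\le\left(1+\frac{qR}\kappa\right)^{|J|}\le e.$$
Hence $\mathbb P(Z_r>0)\ge1/e$, and some fixed coloring satisfies $\sum_r\mathbb P_\tau(Z_r>0)\ge R/e$. For that coloring the $Z_r$ are independent, because they depend on disjoint table entries. They all vanish with probability at most $e^{-R/e}$. ∎

Call $\tau$ *weak* if some tree $T_\tau$ of depth at most $m^4$, with fewer than $m^2L/4$ comparisons on each path, computes $W^+(\tau(d))$ from $y(d)$ for every $d$.

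**Lemma 3.8.** *For large $m$, the fraction of weak tables is less than $2^{-m^3}$.*

*Proof.* **Counting the branches.** Let $\mathcal S$ be the family of all sets $\{d\mid y(d)\text{ reaches a given node}\}$, over all trees of depth at most $m^4$. Apart from the values of its real constants, a path can be written in $2^{m^{\mathcal O(1)}}$ ways. Fix one of them.

For each $d$, the condition that $y(d)$ follows the path is an existential formula in the constants, with one quantified variable per computed value. It has $\mathcal O(m^4)$ variables and $\mathcal O(m^4)$ polynomials of bounded degree, since each operation is a semialgebraic relation of bounded size. There are $B^N\le2^{m^3}$ vectors $d$. Apply Fact 2.1(1) to each formula, and Fact 2.1(2) to all the resulting polynomials together. This gives $|\mathcal S|\le2^{m^{\mathcal O(1)}}$.

Let $\gamma=B^{-N}/2$. There is then a constant $c_1$, independent of $b$ and $L$, such that
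$$2^{-m^3}\left(\frac{\gamma}{|\mathcal S|+2}\right)^{m^3}\ge2^{-m^{c_1}}.\tag{3}$$

**The query algorithm.** Suppose that the lemma fails, and let $\kappa=\sqrt B\ge m^{c_1+8}$. On an unknown input $z\in\mathbb Z_q^N$, we maintain the set $J$ of unqueried indices, a nonempty set $X$ of digit vectors, and a nonempty set $Y$ of weak tables. At the start of each round:

- all $d\in X$ agree outside $J$, and their restrictions to $J$ form a $\kappa$-spread set;
- $\tau_j(d_j)=z_j$ for all $j\notin J$, $d\in X$, and $\tau\in Y$;
- for each $\tau\in Y$, all $y(d)$ with $d\in X$ follow the same path in $T_\tau$ through the comparisons processed so far.

Initially $J=[\![1,N]\!]$, $X$ contains all digit vectors, and $Y$ contains all weak tables. A round proceeds as follows.

1. For each $\tau\in Y$, continue to the next comparison or leaf of $T_\tau$. Label $\tau$ by the set in $\mathcal S$ associated with the first child of the comparison, or by the answer at the leaf. Restrict $Y$ to a most frequent label.
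2. Call $d\in X$ *good* if, for every $z'\in\mathbb Z_q^J$, at least $\gamma|Y|$ tables in $Y$ satisfy $\tau_J(d_J)=z'$. Keep only the good vectors in $X$.
3. If the label is an answer, return it. If it is a set $S$, replace $X$ by the larger of $X\cap S$ and $X\setminus S$.
4. Choose a maximal $I\subset J$, possibly empty, such that some value $\bar d_I$ is taken by at least a fraction $\kappa^{-|I|}$ of $X$. Restrict $X$ to $d_I=\bar d_I$. Query $z_I$, restrict $Y$ to $\tau_I(\bar d_I)=z_I$, and remove $I$ from $J$.

The maximality of $I$ restores spreadness, and the other invariants hold by construction. Step 4 keeps at least a fraction $\gamma$ of $Y$, because $\bar d_I$ extends to a good vector. There are at most $m^3$ rounds. By (3), $Y$ always contains at least a fraction $2^{-m^{c_1}}$ of all tables.

**Step 2 keeps at least half of $X$.** This is clear if $J=\varnothing$. Otherwise, suppose that more than half of the vectors are not good. Their restrictions to $J$ are then $(\kappa/2)$-spread. Choose a violating value $z'(d)$ for each of them. At most $B^N\gamma|Y|=|Y|/2$ tables in $Y$ satisfy $\tau_J(d_J)=z'(d)$ for some such $d$. Lemma 3.7 applies to the remaining tables, and gives
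$$2^{-m^{c_1}-1}\le\exp\left(-\frac1e\left\lfloor\frac{\kappa}{2qN}\right\rfloor\right).$$
Since $2qN\le6m^7$, this is false for large $m$.

**The answer is correct.** When the algorithm stops, $X$ contains a good vector $d$. Hence $\tau(d)=z$ for some $\tau\in Y$. The returned label is $T_\tau(y(d))=W^+(z)$.

**There are fewer than $N$ queries.** The ratio $|X|/B^{|J|}$ starts at $1$ and never exceeds $1$. In a complete round, Steps 2 and 3 divide it by at most $4$, and Step 4 multiplies it by at least $(B/\kappa)^{|I|}=2^{b|I|/2}$. After $p$ complete rounds, at most $4p/b$ queries have thus been made. Each complete round processes one comparison, so $p<m^2L/4=Nb/4$.

We have computed $W^+$ with fewer than $N$ queries, a contradiction. ∎

*Proof of Theorem 3.1.* It remains to prove part 2. With probability at least $1-m2^{-m^3}\ge1-2^{-n}$, no precision has a weak table. Assume this, and let
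$$\varepsilon_L=\frac{4^{-L}}{24m^3}.$$
By Lemmas 3.4(3) and 3.5, with $\delta=2^{-L-1}$,
$$W^+(\tau(d))=0\ \Rightarrow\ y(d)\in\mathcal C,\qquad W^+(\tau(d))=1\ \Rightarrow\ \operatorname{dist}(y(d),\mathcal C)\ge2\varepsilon_L.\tag{4}$$
If $\varepsilon<\varepsilon_L$ and $x$ is an $\varepsilon$-projection of $y(d)$, then $\|x-y(d)\|\le\varepsilon$ if and only if $W^+(\tau(d))=0$. Checking this takes $\mathcal O(n)$ operations and one comparison. Since $\tau$ is not weak, the projection algorithm has depth at least $m^2L/4-1$.

Choose $c_0$ such that $n^{-c_0}<\varepsilon_b$ for all large $n$. Given $\varepsilon\le n^{-c_0}$, take the largest $L\in\mathcal L$ with $\varepsilon<\varepsilon_L$. Either $L>m/2$, or $\varepsilon\ge\varepsilon_{2L}$ and hence $\ln(1/\varepsilon)=\mathcal O(L)$. In both cases, $L=\Omega(\min\{\ln(1/\varepsilon),\sqrt n\})$. ∎

**Remark 3.9.** The nature of the operations entered the proof only through the bound on $|\mathcal S|$. With larger $c_0$ and $c_1$, Theorem 3.1 therefore persists if a step may evaluate any map whose graph has an existential description of a fixed polynomial size. For example, solving an $n\times n$ linear system or projecting onto the Birkhoff polytope may be counted as one operation.

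**Remark 3.10.** Polarity gives a gap in the opposite direction. Let $x_0$ be an interior point of $\mathcal C$, and let $\mathcal P=\{u\mid\langle u,x-x_0\rangle\le1\text{ for all }x\in\mathcal C\}$. Algorithm 1 solves exact separation for $\mathcal P$ in $\mathcal O(n)$ operations. By (4) and $\operatorname{diam}(\mathcal C)\le\sqrt n$, the value $\max_{u\in\mathcal P}\langle u,y(d)-x_0\rangle$ is at most $1$ in one case and at least $1+2\varepsilon_L/\sqrt n$ in the other. Deterministic linear optimization over $\mathcal P$ with additive error $e^{-\sqrt n}$ thus costs $\Omega(n^{3/2})$. In this model, the equivalence of optimization and separation [13] has an unavoidable polynomial overhead in both directions.

### 3.4 The explicit body

Let $w=\lceil\log_2q\rceil$, $\mathcal L=\{m\}$, and $K=2^m$. Every cell uses the decoder
$$(k_1,\ldots,k_w)\mapsto\sum_{l=1}^w2^{l-1}(k_l\bmod2)\pmod q.$$
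Take the largest $m$ with $n_0\le n$, so that $m=\Theta(\sqrt{n/\ln n})$. The set (2) is semialgebraic, and Proposition 3.6 gives the upper bound in Theorem 3.2. For the lower bound, we run the algorithm infinitesimally close to a grid point.

Order $\mathbb Q^M$ lexicographically. Let $\mathbb H$ be the field of Hahn series $\sum_{\gamma\in\mathbb Q^M}r_\gamma\zeta^\gamma$ with real coefficients and well-ordered support. The *valuation* $\nu$ of a nonzero series is its least exponent, and its sign is that of the corresponding coefficient. It is classical that $\mathbb H$ is real closed and that its algebraic closure $\mathbb H[\mathrm i]$ consists of the series with complex coefficients. Let $\mathbf e_j$ be the $j$-th unit vector of $\mathbb Q^M$. Then $\zeta_j=\zeta^{\mathbf e_j}$ is a positive infinitesimal.

For $v\in[\![1,K-1]\!]^M$ and $s\in\{\pm1\}^M$, let
$$\xi(v,s)=(v_j+s_j\zeta_j)_{j=1}^M.$$
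The point $\xi(v,s)/K$ lies in an open grid box. For fixed $v$, the two values of $s_j$ give the two parities in coordinate $j$.

We call a tree *prepared* if, before extracting a root of a polynomial $P$, it determines the degree of $P$ and computes the coefficients of
$$P^\Delta(Z)=\prod_{k,l}\big(Z-(\rho_k-\rho_l)\big),$$
where the $\rho_k$ are the roots of $P$ in the algebraic closure, with multiplicity. These coefficients are rational functions of those of $P$. Preparing a tree thus multiplies its depth by at most a constant.

For a prepared tree, let $I(v,s)$ be the set of $j$ such that some nonzero value $a$ computed on input $\xi(v,s)$ has $\nu(a)_j\ne0$.

**Lemma 3.11.** *Fix a prepared tree and $v$. A query algorithm can find the leaf reached by $\xi(v,s)$ by querying only the signs $s_j$ with $j\in I(v,s)$.*

*Proof.* For $I\subset[\![1,M]\!]$, let $\mathbb H_I$ be the subfield of series whose exponents are integers in all coordinates outside $I$. For $A$ disjoint from $I$, the rule
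$$\sigma_A(\zeta^\gamma)=(-1)^{\sum_{j\in A}\gamma_j}\zeta^\gamma$$
defines an automorphism of $\mathbb H_I$ and of $\mathbb H_I[\mathrm i]$. It preserves valuations, and it preserves the sign of every element of $\mathbb H_I$ whose valuation is supported in $I$. It maps $\xi(v,s)$ to $\xi(v,s^A)$, where $s^A$ is $s$ with the signs in $A$ reversed.

Define $I_\ell$ like $I(v,s)$, but using only the first $\ell$ nodes of the run. We prove the following claim by induction on $\ell$. Let $I=I_{\ell-1}$ and $A\cap I=\varnothing$. Then the runs on $s$ and $s^A$ have the same first $\ell$ nodes and the same comparison outcomes there, and the values at these nodes lie in $\mathbb H_I$ and correspond under $\sigma_A$.

The induction hypothesis covers the first $\ell-1$ nodes. The claim is clear if node $\ell$ is a constant or a field operation. It holds for a comparison because the tested value is zero or has valuation supported in $I$. The inputs, in particular, have valuation $0$.

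Suppose that node $\ell$ extracts a root of $P$. At a nonzero root of $P^\Delta$, two terms of $P^\Delta$ must have equal valuation. The coefficients of $P^\Delta$ have already been computed, so every nonzero difference of roots of $P$ has valuation supported in $I$.

For $j\notin I$, the automorphism $\chi_j\colon\zeta^\gamma\mapsto e^{2\pi\mathrm i\gamma_j}\zeta^\gamma$ of $\mathbb H[\mathrm i]$ fixes $P$, and so permutes its roots. For a root $\rho$, all exponents of $\chi_j(\rho)-\rho$ have $\gamma_j\notin\mathbb Z$. This difference must therefore vanish. Hence all roots lie in $\mathbb H_I[\mathrm i]$. The map $\sigma_A$ sends the real roots of $P$ onto those of $\sigma_AP$, and it preserves the signs of their differences. It thus maps the $k$-th real root to the $k$-th real root, which completes the induction.

Consequently, $I_\ell$ and the next node depend only on the signs in $I_{\ell-1}$. The query algorithm follows the run and queries each coordinate when it enters $I_\ell$. ∎

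The next lemma is proved in Appendix A.

**Lemma 3.12.** *For a prepared tree of depth $t$ and $r\ge0$, the fraction of $v$ such that $|I(v,s)|>r$ for some $s$ is at most $2^{\mathcal O(t+M)}(K-1)^{-r}$.*

*Proof of Theorem 3.2.* Consider a randomized membership algorithm of complexity $t_0$. Precede each tree by the computation of $y_m(\xi/K)$ from $\xi$, and prepare it. The resulting trees have depth at most $t=\mathcal O(t_0+n)$. By Lemma 3.5, on each open grid box they determine $W$ with probability at least $2/3$. For each box, this is a first-order statement with real parameters. It therefore holds over $\mathbb H$, by the Tarski-Seidenberg transfer principle [2, Ch. 2].

By Lemma 3.12, there is $r=\mathcal O((t+M)/m)$ such that, for each tree, at least $99\%$ of the $v$ satisfy $\max_s|I(v,s)|\le r$.

Draw a tree, a uniform $v$, and an array from $\mu$, independently. Choose $s$ so that the parities spell the binary codes of the symbols in the array. By averaging, some tree and some $v$ with $\max_s|I(v,s)|\le r$ are correct under $\mu$ with probability at least $2/3-1/100$.

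Each $s_j$ depends on only one cell. Lemma 3.11 thus gives a query algorithm with this success probability that reads at most $r$ cells. By Lemma 2.2(2), $r=\Omega(m^2/\ln m)$. Hence $t_0+n=\Omega(m^3/\ln m)$, and so $t_0=\Omega(n^{3/2}/\ln^{5/2}n)$. ∎

## A An application of Bézout's inequality

*Proof of Lemma 3.12.* The *type* of a run consists of its path, the set $I=I(v,s)$, the set of computed values that vanish, and the multiplicity of each extracted root. There are $2^{\mathcal O(t+M)}$ types. It suffices to show that a given type occurs for at most $(D+2)^{2t+M}(K-1)^{M-|I|}$ points $v$.

Fix a type, and let $a_1,\ldots,a_k$ be the computed values, where $k\le t$. Each satisfies an equation
$$E_l(\xi,a_1,\ldots,a_l)=0\tag{5}$$
with real coefficients and degree at most $D+1$. The equation depends only on the type, and $\partial E_l/\partial a_l\ne0$ on the run. For a root of $P$ of multiplicity $p$, it is $P^{(p-1)}(a_l)=0$. For the other operations, it is the defining equation with denominators cleared.

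Fix real numbers $\lambda_1,\ldots,\lambda_k$ that are linearly independent over $\mathbb Q$. For a run of this type, let $\partial_j$ be the derivation of $\mathbb H$ defined termwise by $\partial_j\zeta^\gamma=s_j\gamma_j\zeta^{\gamma-\mathbf e_j}$. Then $\partial_j\xi_j=1$, and $\partial_j\xi_i=0$ for $i\ne j$. For $a\ne0$, the element $s_j\zeta_j\partial_ja/a$ differs from $\nu(a)_j$ by an infinitesimal. Set
$$G_j=\sum_{l:\,a_l\ne0}\lambda_l\frac{\partial_ja_l}{a_l}.$$
For $j\in I$, rational independence gives $\sum_{l:\,a_l\ne0}\lambda_l\nu(a_l)_j\ne0$. Hence $\omega_j=1/G_j$ is defined, and
$$\nu(\omega_j)=\mathbf e_j\qquad(j\in I).\tag{6}$$

We now describe the $\omega_j$ by a small polynomial system. The matrix $(\partial E_h/\partial a_l)$ is triangular and invertible, so there are unique $\pi_1,\ldots,\pi_k\in\mathbb H$ such that
$$a_l\sum_h\pi_h\frac{\partial E_h}{\partial a_l}=\lambda_l\ \text{ if }a_l\ne0,\qquad\sum_h\pi_h\frac{\partial E_h}{\partial a_l}=0\ \text{ if }a_l=0.\tag{7}$$
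Apply $\partial_j$ to the equations $E_h=0$ and sum them with weights $\pi_h$. This gives
$$\omega_j\sum_h\pi_h\frac{\partial E_h}{\partial\xi_j}=-1\qquad(j\in I).\tag{8}$$

The system (5), (7), (8) depends only on the type. It has $2k+|I|$ equations of degree at most $D+2$ in the $M+2k+|I|$ variables $(\xi,a,\pi,\omega)$. At the point given by any run of this type, its Jacobian with respect to $(a,\pi,\omega)$ is block triangular and invertible. This point thus lies on an $M$-dimensional component of the solution set over $\mathbb H[\mathrm i]$. These components are defined over $\mathbb C$, because the equations are.

Let $\phi(\xi)=\sum_{j\in I}K^j\xi_j$. By Fact 2.1(3), there is a nonzero complex polynomial $Q$, of degree at most $(D+2)^{2t+M}$, such that every run of this type satisfies
$$Q\big(\phi(\xi),(\omega_j)_{j\in I},(\xi_j)_{j\notin I}\big)=0.$$
Fix $(v_j)_{j\notin I}$ and expand this identity as
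$$\sum_{\beta\in\mathbb N^M}Q_\beta(\phi(\xi))\prod_{j\in I}\omega_j^{\beta_j}\prod_{j\notin I}(\xi_j-v_j)^{\beta_j}=0,$$
where the $Q_\beta$ are univariate complex polynomials. By (6), the product multiplying $Q_\beta(\phi(\xi))$ has valuation $\beta$. Moreover, $Q_\beta(\phi(\xi))$ differs from the complex number $Q_\beta(\phi(v))$ by an infinitesimal.

Let $\beta^*$ be the lexicographically least index with $Q_{\beta^*}\ne0$. The coefficient of $\zeta^{\beta^*}$ in the sum is a nonzero multiple of $Q_{\beta^*}(\phi(v))$. Hence $\phi(v)$ is a root of $Q_{\beta^*}$. Since $\phi(v)$ determines $(v_j)_{j\in I}$, there are at most $(D+2)^{2t+M}$ choices for these coordinates. Summing over $(v_j)_{j\notin I}$ completes the proof. ∎
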